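# SHORT PROOFS OF THE RECURRENCE THEOREMS FOR LOW-RANK HANKEL STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear recurrences offer an inexpensive way to encourage low Hankel rank in value sequences. *The Low-Rank Hankel Hypothesis in Reinforcement Learning* supports this idea with two theorems: one connects approximate Hankel rank with approximate recurrences, and the other derives a noisy recurrence from mixing. We give shorter proofs of both, under the same assumptions and with smaller constants. For the first, a recurrence residual is, up to a fixed factor, the trace of a matrix of rank at most two. This removes the CUR approximation and its error-propagation step, and replaces an unbounded data-dependent factor by 2. The resulting bound is tight within a factor of two. For the second, one rearrangement of the Bellman equation replaces the Bellman series and removes the discount factor from the bias bound.

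## 1 INTRODUCTION

Temporal structure in value estimates can serve as an inductive bias in reinforcement learning. Anonymous (2027), which we call the *source paper*, observes that critic values along trajectories form nearly low-rank Hankel matrices. It then trains critics to follow a linear recurrence. Its Theorem 4.1 links the two properties, and its Theorem 4.2 shows how mixing produces a recurrence. We treat both and keep their numbering.

The main difficulty is the passage from low rank to a recurrence. A relation among the first $r+1$ columns of an $m\times n$ Hankel matrix involves only $m+r$ terms, whereas the recurrence must cover all $m+n-1$. To reach the remaining terms, the source paper approximates the whole matrix, bounds every entry of the error, and passes that error through a recurrence operator. We reach them by symmetry, without approximating the matrix.

**Contributions.**

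(i) *A trace proof of the rank–recurrence theorem.* The identity $\operatorname{tr}(S\Omega)=0$, for symmetric $S$ and skew-symmetric $\Omega$, bounds the remaining residuals directly (§ 4.1, Appendix A).

(ii) *A series-free proof of the mixing theorem.* The bias is a difference of two terms, each bounded by the definition of mixing (§ 4.2, Appendix B).

(iii) *Smaller constants.* The shorter arguments improve the residual bound and the bias bound, so the original statements follow at once.

## 2 RELATED WORK

**Hankel rank and recurrences.** The exact correspondence between rank and recurrence order is classical; see the review by Gillard & Usevich (2022). Iosevich (2026) relates effective Hankel rank to Fourier sparsity, which is a different approximate version. The closest work is Anonymous (2027), which contains the only earlier proofs of these two theorems that we know. We keep its choices of recurrence coefficients. Its projection argument for the converse and its arguments for the existence of an optimizer and the noise bound are already short, and we include them in condensed form. Our simplifications concern the forward direction and the bias bound.

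**Minors and volumes.** Writing an interpolation error as a ratio of determinants is standard in cross approximation (Goreinov & Tyrtyshnikov, 2001), and the source paper does so too. Our trace identity is a form of Kronecker's linear relation among the minors of a symmetric matrix (Kronecker, 1882; White, 1896). It is also known that the ideal generated by Hankel minors of a given size does not depend on the shape of the matrix (Gruson & Peskine, 1982, Lemme 2.3; Conca, 1998, Corollary 2.2). These results are algebraic, and we assume none of them. We add the observation that the relevant sum of minors is a trace of rank at most two, so estimating it costs only a factor of two.

**Discounted values and mixing.** Rewriting the Bellman equation in terms of $(1-\gamma)V$ is familiar from the vanishing-discount approach to average-cost control (Arapostathis et al., 1993). We use this device at a fixed discount.

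## 3 PRELIMINARIES

**Value functions and mixing.** A fixed stationary policy induces a chain $(s_t)$ with transition matrix $P$, assumed finite, irreducible, and aperiodic. Let $\nu$ be its stationary law. Let $C>0$ and $\rho\in(0,1)$ satisfy $\sup_s\|P^j(s,\cdot)-\nu\|_{\rm TV}\le C\rho^j$ for all $j\ge0$. By the definition of total variation, every function $f$ then obeys

$$\|P^jf-\nu f\|_\infty\le 2C\rho^j\|f\|_\infty. \tag{1}$$

The expected reward satisfies $\|R\|_\infty\le r_{\max}$, and the value function solves $V=R+\gamma PV$ with $\gamma\in(0,1)$.

**Volumes.** The rows of a matrix $Z$ span a parallelepiped of volume $\operatorname{vol}Z=\sqrt{\det ZZ^\top}$. Appending a row multiplies the volume by at most the length of that row. Let $H$ be any $m\times n$ matrix, let $U$ have $k\le m$ unit rows, and let $L$ be a set of at least $k$ column indices. Then (Horn, 1950)

$$\operatorname{vol}(UH_{:,L})\le\sigma_1(H)\cdots\sigma_k(H). \tag{2}$$

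Indeed, Gram–Schmidt reduces this to the case of orthonormal rows, where $\sigma_i(UH_{:,L})\le\sigma_i(H)$ for each $i$.

**Notation.** Singular values $\sigma_i$ are in decreasing order, and $\|f\|_\nu^2=\nu(f^2)$. For $q\in\mathbb R^T$ with $T=m+n-1$, the Hankel matrix $\mathcal H_{m,n}(q)$ has entries $q_{i+j-1}$.

## 4 THE RECURRENCE THEOREMS

### 4.1 Hankel rank and recurrence residuals

For $c\in\mathbb R^r$ and $r<t\le T$, write $\epsilon_t=q_t-\sum_{i=1}^rc_iq_{t-i}$. Let $D_c$ be the $(m-r)\times m$ matrix given by $(D_cz)_u=z_{u+r}-\sum_{i=1}^rc_iz_{u+r-i}$.

**Theorem 4.1** (Rank and residuals). *Let $H=\mathcal H_{m,n}(q)$ and $1\le r<\min(m,n)$.*

(i) *Suppose the first $r$ columns of $H$ are independent, and let $B=H_{I,1:r}$ be any invertible $r\times r$ submatrix of them. Then some $c\in\mathbb R^r$ satisfies*

$$\max_{r<t\le T}|\epsilon_t|\le2\kappa_B\,\sigma_{r+1}(H),\qquad \kappa_B=\frac{\sigma_1(H)\cdots\sigma_r(H)}{|\det B|}. \tag{3}$$

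(ii) *With no assumption on the columns, every $c\in\mathbb R^r$ satisfies*

$$\min_{\operatorname{rank}A\le r}\|H-A\|_{\rm F}\le\frac{\sqrt{(m-r)n}}{\sigma_{\min}(D_c)}\max_{r<t\le T}|\epsilon_t|. \tag{4}$$

The factor in Eq. (4) is exactly the source paper's $J_{m,n,r}(c)$. In part (i), that paper takes $B$ to maximize $|\det B|$ and obtains the factor

$$K_r(H)=(1+2M)\kappa_B,\qquad M=\max_j\|B^{-1}H_{I,j}\|_1.$$

The column $j=1$ shows that $M\ge1$. Hence $2\kappa_B<K_r(H)$ for every admissible $H$, and Eq. (3) implies the original bound. The gap can be arbitrarily large: for $r=1$ and $q_t=\lambda^t$ with $\lambda>1$, one has $M=\lambda^{n-1}$. Appendix A contains the proof and shows that the constant 2 cannot be lowered below 1.

### 4.2 Mixing, bias, and noise

For $c\in\mathbb R^r$, put $b_r(c)=P^rV-\sum_{i=1}^rc_iP^{r-i}V$, and define the noise $\xi_{t,r}(c)$ by

$$V(s_{t+r})=\sum_{i=1}^rc_iV(s_{t+r-i})+b_r(c)(s_t)+\xi_{t,r}(c). \tag{5}$$

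Also put $W(c)=\sum_{j=0}^{r-1}\big|\sum_{i=j+1}^rc_i\big|$.

**Theorem 4.2** (Value recurrence from mixing). *Let $r\ge1$ and $s_t\sim\nu$. Then $\mathbb E[\xi_{t,r}(c)\mid s_t]=0$ for every $c$. The minimum of $\|b_r(c)\|_\nu$ subject to $\mathbf 1^\top c=1$ is attained, and each minimizer $c^\star$ satisfies*

$$\|b_r(c^\star)\|_\nu\le2Cr_{\max}(1+\rho)\rho^{r-1}, \tag{6}$$

$$\mathbb E[\xi_{t,r}(c^\star)^2]\le W(c^\star)^2\,\mathbb E[(V(s_{t+1})-V(s_t))^2]. \tag{7}$$

The source paper's bias bound is Eq. (6) with an extra factor $1/(1-\gamma\rho)>1$, and its noise bound is Eq. (7). The proof is in Appendix B. Appendix B.1 also recovers the accompanying bound on expected Hankel rank.

## 5 CONCLUSION

The rank–recurrence theorem follows from a vanishing trace and a volume inequality. The bias bound follows from the Bellman equation and two applications of mixing. Both arguments are shorter than the originals and give smaller constants.

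We have not determined the best constant in Eq. (3), which lies between 1 and 2. As in the source paper, the mixing results do not imply low rank along individual sampled trajectories.

### AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been formally verified.

## A HANKEL RANK AND RESIDUALS

*Proof of Theorem 4.1. Part (i).* Put $\Pi=\sigma_1(H)\cdots\sigma_{r+1}(H)$ and $w_t=(q_{t-r},\dots,q_t)$. Since $B$ is invertible, we can choose $c$ with $\epsilon_{i+r}=0$ for all $i\in I$. Then

$$d_t:=\det\begin{pmatrix}H_{I,1:r+1}\\ w_t\end{pmatrix}=\epsilon_t\det B,$$

because subtracting a combination of the first $r$ columns turns the last into $(0,\dots,0,\epsilon_t)^\top$. We must show that $|d_t|\le2\Pi$. If $t\le m+r$, then $w_t$ is a row of $H_{:,1:r+1}$, and Eq. (2) gives $|d_t|\le\Pi$.

Otherwise $L=\{1,\dots,r+1,\ t-m+1\}$ indexes $r+2$ distinct columns of $H$. Define square matrices $S$ and $\Omega$ of order $r+2$ by

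$$S=(q_{m-r-2+k+l})_{k,l\in L},\qquad x\,\Omega\,y^\top=\det\begin{pmatrix}H_{I,L}\\x\\y\end{pmatrix}\quad\text{for all rows }x,y,$$

setting the last diagonal entry of $S$ to zero if its index exceeds $T$. The first $r+1$ rows of $S$ are the last $r+1$ rows of $H_{:,L}$. The last row of $S$ begins with $w_t$, so the last diagonal entry of $S\Omega$ is $d_t$. Since $S$ is symmetric and $\Omega$ is skew-symmetric, $\operatorname{tr}(S\Omega)=0$. Thus

$$d_t=-\operatorname{tr}N, \tag{8}$$

where $N$ is the leading block of $S\Omega$ of order $r+1$. This block has two properties.

- *Its rank is at most 2*, because $x\Omega=0$ for each of the $r$ independent rows $x$ of $H_{I,L}$.
- *Its operator norm is at most $\Pi$.* If $x,y$ are unit rows with last coordinate zero, then $xS=uH_{:,L}$ for a unit row $u$. The determinant $(xS)\Omega y^\top$ therefore has $r+1$ rows of volume at most $\Pi$, by Eq. (2), followed by the unit row $y$.

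So $N$ has at most two nonzero eigenvalues, counted with multiplicity, each of modulus at most $\Pi$. Hence $|d_t|\le2\Pi$.

*Part (ii).* A vector in $\ker D_c$ is freely determined by its first $r$ entries, so this kernel has dimension $r$ and $\sigma_{\min}(D_c)>0$. Each column $h$ of $H$ lies within distance $\|D_ch\|_2/\sigma_{\min}(D_c)$ of the kernel, and the $m-r$ entries of $D_ch$ are residuals. Projecting all $n$ columns onto the kernel gives Eq. (4). □

**The smallest case.** For $m=n=3$, $r=1$, $I=\{1\}$, and $t=5$, Eq. (8) reads

$$q_1\epsilon_5=q_1q_5-q_2q_4=(q_1q_5-q_3^2)-(q_2q_4-q_3^2).$$

The two terms on the right are minors of $H$.

**Tightness within a factor of two.** For any admissible $m,n,r$, take $q_r=\eta\in(0,1]$, $q_T=1$, and all other terms zero. The nonzero singular values of $H$ are $1$ and $r$ copies of $\eta$. The only choice of $I$ is $\{1,\dots,r\}$, for which $|\det B|=\eta^r$ and $\kappa_B\sigma_{r+1}(H)=1$. Since $T\ge2r+1$, the $r$ terms preceding $q_T$ vanish, so $\epsilon_T=1$ for every $c$.

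## B MIXING, BIAS, AND NOISE

*Proof of Theorem 4.2.* Write $e=V(s_{t+r})-\sum_ic_iV(s_{t+r-i})$. By the Markov property, $b_r(c)(s_t)=\mathbb E[e\mid s_t]$. Thus $\xi_{t,r}(c)=e-\mathbb E[e\mid s_t]$ has conditional mean zero and second moment at most $\mathbb E[e^2]$. A minimizer exists because the vectors $b_r(c)$ with $\mathbf 1^\top c=1$ form a nonempty affine subspace of a finite-dimensional space.

*Bias.* Put $G=(1-\gamma)V$. The Bellman equation gives $\|G\|_\infty\le r_{\max}$ and $PV-V=PG-R$. Averaging the latter under $\nu$ gives $\nu G=\nu R$. Therefore

$$b_r(1,0,\dots,0)=P^{r-1}(PV-V)=(P^rG-\nu G)-(P^{r-1}R-\nu R).$$

By Eq. (1), its supremum norm is at most $2Cr_{\max}(\rho^r+\rho^{r-1})$. Optimality of $c^\star$ gives Eq. (6).

*Noise.* Whenever $\mathbf 1^\top c=1$,

$$e=\sum_{i=1}^rc_i\big[V(s_{t+r})-V(s_{t+r-i})\big]=\sum_{j=0}^{r-1}\Big(\sum_{i>j}c_i\Big)\big[V(s_{t+r-j})-V(s_{t+r-j-1})\big].$$

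The one-step increments all have the same $L^2$ norm by stationarity, so Minkowski's inequality gives Eq. (7). □

### B.1 Expected Hankel rank of state-action values

Neither theorem depends on this subsection, which recovers Eq. (16) of the source paper. Assume the action space is finite. Let $K$ be the transition matrix of $(s_t,a_t)$ under the policy $\pi$, let $R_Q$ be the state-action reward with $\|R_Q\|_\infty\le r_{\max}$, and let $Q=\sum_{\ell\ge0}\gamma^\ell K^\ell R_Q$. The conditional expected Hankel matrix is $\overline H=\mathcal H_{m,n}(\bar q)$, where $\bar q_t=(K^{t-1}Q)(s_0,a_0)$.

**Proposition B.1** (Expected Hankel rank). *Let $C_Q=\max\{1,C/\rho\}$ and $1\le r<\min(m,n)$. Some Hankel matrix $A$ of rank at most $r$ satisfies*

$$\frac{\|\overline H-A\|_{\rm F}}{\sqrt{mn}}\le\frac{2C_Qr_{\max}}{1-\gamma\rho}\rho^{r-1}.$$

*Proof.* Put $\mu(s,a)=\nu(s)\pi(a\mid s)$. After $j\ge1$ steps from any pair, the law of the state is within $C\rho^{j-1}$ of $\nu$ in total variation. Drawing an action from $\pi$ does not increase this distance, so Eq. (1) holds for $(K,\mu,C_Q)$ and all $j\ge0$. With $\bar Q=\mu R_Q/(1-\gamma)$, summing over $\ell$ gives

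$$|\bar q_t-\bar Q|\le\frac{2C_Qr_{\max}}{1-\gamma\rho}\rho^{t-1}.$$

Form $A$ by replacing $\bar q_t$ with $\bar Q$ for every $t\ge r$. Rows $r,\dots,m$ of $A$ coincide, so its rank is at most $r$. No entry has moved by more than the claimed bound. □

This is the source paper's bound without its factor $1+\rho$.
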